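# An Adaptive Wavelet Solver for Elliptic Operator Equations – Instance Optimal Deterministic Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adaptive wavelet methods solve an elliptic equation to accuracy $\epsilon$ in $O(\epsilon^{-1/s})$ operations when the solution has $N$-term approximation order $s$ and $s$ is below the compressibility order of the operator. This paper replaces that benchmark by a comparison with other algorithms on the individual problem. We consider symmetric positive definite wavelet matrices which satisfy the standard decay estimate, with unit cost access to their entries and to the sorted right hand side. We construct a solver whose arithmetic work for accuracy $\epsilon$ is bounded, up to constants, by the number of entries that any deterministic algorithm, reliable under the same a-priori bounds, must read on the same problem for accuracy $c\epsilon$. Sorting costs an additional logarithmic factor. This holds for every right hand side and for every matrix that meets the a-priori bounds with a factor two to spare. No smoothness or approximation order is assumed. Counting only the cost of information, we prove a corresponding result for coercive equations with data in any bounded symmetric convex class and with arbitrary linear measurements. There a logarithmic loss occurs, and it cannot be avoided in general.

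**AMS subject classification:** 41A46, 65J10, 65T60, 65Y20, 68Q17.

**Key Words:** Elliptic operator equations, adaptive wavelet methods, instance optimality, certificates, fast matrix vector multiplication.

## 1 Introduction

### 1.1 Background

In a properly scaled wavelet basis, an elliptic operator equation becomes a well conditioned system $Au=f$ in $\ell_2$. The entries of $A$ decay in scale and in space, with exponents $\sigma>d/2$ and $\beta>d$. Cohen, Dahmen and DeVore [3] proved that if $u$ can be approximated by $N$ terms with error $O(N^{-s})$, and
$$s<s^*:=\min\{\sigma/d-1/2,\ \beta/d-1\},$$
then accuracy $\epsilon$ can be reached with $O(\epsilon^{-1/s})$ arithmetic operations. This is optimal over the class of such solutions, because their output alone can have this size.

That theorem does not determine the cost of a *given* equation. It treats all solutions of one approximation class alike, and it gives no optimality statement for $s\ge s^*$. Moreover, output size is only one obstruction to fast solution. An algorithm must also learn enough about the operator to be sure of its answer. Which entries of $A$ it needs depends on the unknown solution.

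Imagine an algorithm that is told the solution in advance and has only to verify it, by reading as few entries as possible. We ask whether an adaptive method without this help can be equally cheap, even when it is charged for its arithmetic as well.

### 1.2 Earlier work

The theory of [3] was extended beyond the positive definite case in [4], and coarsening was removed in [12]. Sharper compression estimates were proved in [18], and the allocation of work to the columns of $A$ was optimized in [8]. The complexity bounds in these papers are rates for approximation classes. For finite elements, rate optimality for the Poisson problem is now known for every bulk parameter below one [7]. The instance optimality theorems of [6, 10] compare a computed mesh with other meshes, rather than the work with that of other algorithms.

Information-based complexity [19] does compare all algorithms, and it has been developed for elliptic problems in [5, 14, 20]. These papers treat the worst case over a class of data. Comparison on each input was studied for database queries in [9], for geometric problems in [1], and for integration of univariate Lipschitz functions in [2]. We know of no result of this kind for elliptic equations.

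### 1.3 The objectives

Let $\operatorname{cert}(A,f,\epsilon)$ be the least number of entries of $A$ that determine the solution within $\epsilon$, given $f$ and the a-priori bounds for decay and ellipticity. Every deterministic algorithm that is reliable under these bounds reads at least this many entries. Our main result, Theorem 5.1, is an adaptive solver with
$$\text{number of arithmetic operations}\ \le\ C\,\bigl(1+\operatorname{cert}(A,f,c\epsilon)\bigr). \tag{1.1}$$
This holds for all $\sigma>d/2$, $\beta>d$, $f\in\ell_2$ and $\epsilon>0$, provided that $A$ meets the a-priori bounds with a factor two to spare. As in [3], data are accessed at unit cost and sorting adds a logarithmic factor. Thus every complexity bound that some reliable deterministic algorithm attains on some family of such problems is attained by this one solver, up to the constants $C$ and $c$.

Our second objective is to find out how far this phenomenon extends. Theorem 6.1 concerns coercive equations whose data range over a bounded symmetric convex class and are observed through arbitrary linear measurements. Under the same kind of margin, it bounds the cost of the measurements by the sum of the certificate costs over dyadic accuracies. For entrywise bounds and entrywise measurements, the sum can be replaced by a single term. This theorem requires no compressibility, but it does not bound arithmetic.

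Randomized algorithms that may fail with positive probability are not among the competitors in either theorem. Nor are algorithms that rely on more a-priori knowledge than the stated class.

### 1.4 Organization of the paper

In §2 we fix the assumptions and define certificates. In §3 their size is characterized by an approximation problem for $u$. In §4 we solve that problem in linear arithmetic work, which gives a new matrix/vector multiplication. The solver and the main result are in §5. General measurements are treated in §6.

## 2 The Setting

### 2.1 Wavelet and ellipticity assumptions

Let $\Omega$ be a bounded Lipschitz domain or manifold of dimension $d$, placed in the positive orthant of a Euclidean space. Let $\{\psi_\lambda\}_{\lambda\in\nabla}$ be a wavelet Riesz basis of the energy space, with levels $|\lambda|\ge0$ and $\operatorname{diam}\operatorname{supp}\psi_\lambda\lesssim2^{-|\lambda|}$. As in [3, §2], the operator equation is equivalent to
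$$Au=f,\qquad u,f\in\ell_2(\nabla).$$
We write $\|\cdot\|$ for the $\ell_2$ norm, which is equivalent to the energy norm, and for the spectral norm. Absolute values of vectors and matrices, and inequalities between them, are understood entrywise. Fix points $x_\lambda\in\operatorname{supp}\psi_\lambda$. The usual wavelet constructions have the following property.

**(A1):** For all $x$, $j$ and $t>0$, there are $\lesssim(1+t)^d$ indices of level $j$ with $|x_\lambda-x|\le t2^{-j}$. For all $\lambda$ and all $l\ge l_0$, the set
$$P_l(\lambda):=\{\lambda':\ |\lambda'|=|\lambda|+l,\ |x_{\lambda'}-x_\lambda|\le2^{-|\lambda|}\}$$
has $\gtrsim2^{dl}$ elements.

Given $c_A>0$, $\sigma>d/2$ and $\beta>d$, define the *envelope*
$$E_{\lambda\mu}:=c_A\,2^{-\sigma||\lambda|-|\mu||}\bigl(1+2^{\min(|\lambda|,|\mu|)}|x_\lambda-x_\mu|\bigr)^{-\beta}.$$
Up to constants this is the bound (2.30) of [3]. The matrix $E$ is bounded on $\ell_2$. Fix $M\ge\|E\|$ and $\alpha>0$, and put $\kappa:=M/\alpha$.

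**(A2):** The matrix $A$ belongs to the class
$$\mathcal P:=\{A=A^T:\ |A|\le E,\ \ \langle Av,v\rangle\ge\alpha\|v\|^2\text{ for all }v\}.$$

Algorithms are required to be correct on $\mathcal P$. We compare their costs on
$$\mathcal P_0:=\{A=A^T:\ |A|\le E/2,\ \ \langle Av,v\rangle\ge2\alpha\|v\|^2\text{ for all }v\}.$$
Every quasi-sparse elliptic matrix in the sense of [3] lies in $\mathcal P_0$ for suitable $c_A$ and $\alpha$. In §§2–5, constants depend only on $\alpha,M,c_A,\sigma,\beta$, the dimensions and the constants in (A1). All of these are taken as known.

### 2.2 Access to the data

The first two assumptions correspond to those in [3, §6].

**(N1):** The norm of $f$ is known, and its entries can be retrieved in order of decreasing modulus at unit cost each.

**(N2):** Each entry of $A$ can be evaluated at unit cost.

Order $\nabla$ by level, and within each level by the Morton order of the points $x_\lambda$. The indices of one level whose points lie in a given dyadic cube then form an interval.

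**(N3):** Index operations have unit cost. These are finding the dyadic cube of a given size that contains $x_\lambda$, finding the endpoints of the above intervals, and passing between an index and its rank.

For wavelets on a cube, (N3) concerns only integer coordinates. Arithmetic is exact. Comparisons and pointer operations spent in sorting and in search trees are counted separately, and are called *sorts*.

### 2.3 Certificates

**Definition 2.1** A finite set $S\subset\nabla\times\nabla$ is an *$\epsilon$-certificate* for $(A,f)$ if there is a $v\in\ell_2$ such that $\|B^{-1}f-v\|\le\epsilon$ for every $B\in\mathcal P$ that agrees with $A$ on $S$. The least size of such a set is $\operatorname{cert}(A,f,\epsilon)$.

Call a deterministic algorithm *reliable* if it accesses the matrix through its entries and, for every matrix in $\mathcal P$, returns the solution within the requested accuracy. It behaves identically on all matrices that agree on the entries it reads. These entries therefore form a certificate. This remains true if the algorithm knows all of $f$, computes for free, and was designed with one particular problem in mind.

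## 3 Certificates and Best $n$-Entry Approximation

### 3.1 The envelope

Let $r(\lambda,\mu)$ be the least integer $r\ge0$ for which the dyadic cubes of side $2^{r-\min(|\lambda|,|\mu|)}$ containing $x_\lambda$ and $x_\mu$ have intersecting closures. Then
$$2^{r(\lambda,\mu)}\sim1+2^{\min(|\lambda|,|\mu|)}|x_\lambda-x_\mu|.$$
Hence a fixed multiple $\tilde E_{\lambda\mu}$ of $2^{-\sigma||\lambda|-|\mu||-\beta r(\lambda,\mu)}$ satisfies
$$E\le\tilde E\le C_1E. \tag{3.1}$$

For fixed $\mu$, $j$ and $r$, the indices $\lambda$ of level $j$ with $r(\lambda,\mu)=r$ are those whose points lie in a union of boundedly many dyadic cubes, as in the interaction lists of [13]. They thus form boundedly many disjoint intervals, on which $\tilde E_{\lambda\mu}$ is constant.

We say that $(\lambda,\mu)$ is *within range $J$* if $||\lambda|-|\mu||\le J$ and $r(\lambda,\mu)\le J$. Let $E^J$ retain these entries of $E$. By (A1), their number in each column is bounded in terms of $J$. The Schur test, applied as in [3, Propositions 3.3 and 3.4], bounds the norm of the part of $E$ with level difference $l$ by $C2^{-(\sigma-d/2)|l|}$. Restricting this part to $r>J$ gains a factor $2^{-(\beta-d)J}$. Summation over $l$ gives
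$$\|E-E^J\|\lesssim2^{-ds^*J}. \tag{3.2}$$

### 3.2 The size of a certificate

For a matrix $B$, let $B_S$ retain the entries in $S$, and let $S^c$ be the complement of $S$. For $v\in\ell_2$ and $\eta>0$ define
$$n(v,\eta):=\min\bigl\{\#S:\ \bigl\|E_{S^c}|v|\bigr\|\le\eta\bigr\}. \tag{3.3}$$
This number is finite, by dominated convergence, and nonincreasing in $\eta$.

**Proposition 3.1** *Let $Au=f$. If $A\in\mathcal P$, then $\operatorname{cert}(A,f,\epsilon)\le n(u,\alpha\epsilon/2)$. If $A\in\mathcal P_0$, then*
$$n(u,2\kappa M\epsilon)\le2\operatorname{cert}(A,f,\epsilon). \tag{3.4}$$

**Proof:** If $B\in\mathcal P$ agrees with $A$ on $S$, then
$$|B(B^{-1}f-u)|=|(A-B)u|\le2E_{S^c}|u|.$$
Since $\|B^{-1}\|\le1/\alpha$, the first claim follows.

Now let $A\in\mathcal P_0$, so that $\kappa\ge4$. Let $S$ be the union of a smallest $\epsilon$-certificate and its transpose. Choose signs $s_\mu=\pm1$ with $s_\mu u_\mu=|u_\mu|$, and put
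$$\Delta_{\lambda\mu}:=s_\lambda s_\mu(E_{S^c})_{\lambda\mu}.$$
Then $\Delta$ is symmetric, $\|\Delta\|\le M$ and $|\Delta u|=E_{S^c}|u|$. The matrix $B:=A+\Delta/\kappa$ belongs to $\mathcal P$ and agrees with $A$ on $S$. Therefore $\|u-B^{-1}f\|\le2\epsilon$, and
$$\bigl\|E_{S^c}|u|\bigr\|=\kappa\|B(u-B^{-1}f)\|\le2\kappa M\epsilon.\qquad\square$$

### 3.3 Properties of $n(v,\eta)$

Let $N(v,\eta)$ be the least number of terms needed to approximate $v$ within $\eta$.

**Lemma 3.2** *Let $A\in\mathcal P$ and $Au=f$.*

(i) *One has $N(f,\eta)\le n(u,\eta)$ and $N(u,\eta)\le n(u,c_A\eta)$.*

(ii) *For each $\theta>0$ there is a constant $C(\theta)$ such that every finitely supported $z$ with $\|z-u\|\le\eta$ satisfies*
$$n(z,\theta\eta)\le n(u,\theta\eta/2)+C(\theta)\,\#\operatorname{supp}z.$$

**Proof:** The vector $A_Su$ has at most $\#S$ nonzero entries, and $|f-A_Su|\le E_{S^c}|u|$. Also $c_A|u_\lambda|\le(E_{S^c}|u|)_\lambda$ whenever $(\lambda,\lambda)\notin S$. This proves (i).

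For (ii), let $S$ realize $n(u,\theta\eta/2)$, and choose $J$ with $\|E-E^J\|\le\theta/2$. Obtain $T$ by adding to $S$ all pairs within range $J$ whose column lies in $\operatorname{supp}z$. Then
$$E_{T^c}|z|\le E_{S^c}|u|+(E-E^J)|z-u|,$$
and the right side has norm at most $\theta\eta$. □

The number $N(u,\eta)$ can remain constant over arbitrarily many dyadic accuracies. The next lemma shows that $n(u,\eta)$ cannot, unless it is zero.

**Lemma 3.3** *There is a constant $C_2\ge2$ with $n(v,C_2\eta)\le n(v,\eta)/2$ for all $v$ and $\eta$. Consequently,*
$$\sum_{k\ge0}n(v,2^k\eta)\lesssim n(v,\eta). \tag{3.5}$$

**Proof:** By (A1), each index belongs to at most $C_0$ of the sets $P_l(\lambda)$, with $C_0$ independent of $l$. Fix $l$ so that $\#P_l(\lambda)\ge2C_0$ for all $\lambda$. Let $S$ realize $n(v,\eta)$, and put
$$T:=\{(\lambda,\mu):\ (\lambda',\mu)\in S\text{ for all }\lambda'\in P_l(\lambda)\}.$$
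Double counting gives $2C_0\#T\le C_0\#S$.

For $\lambda'\in P_l(\lambda)$ we have
$$1+2^{\min(|\lambda'|,|\mu|)}|x_{\lambda'}-x_\mu|\le2^{l+1}\bigl(1+2^{\min(|\lambda|,|\mu|)}|x_\lambda-x_\mu|\bigr),$$
and hence $E_{\lambda\mu}\lesssim E_{\lambda'\mu}$. If $(\lambda,\mu)\notin T$, then $(\lambda',\mu)\notin S$ for some $\lambda'\in P_l(\lambda)$. It follows that
$$(E_{T^c}|v|)_\lambda\lesssim\sum_{\lambda'\in P_l(\lambda)}(E_{S^c}|v|)_{\lambda'}.$$
The sets $P_l(\lambda)$ have bounded size and bounded overlap, so $\|E_{T^c}|v|\|\lesssim\eta$. This is the first claim. The terms in (3.5) are therefore at least halved every $\lceil\log_2C_2\rceil$ steps. □

The last estimate will pay for planning a multiplication.

**Lemma 3.4** *Let $v$ have $m\ge1$ nonzero entries. For each of them, let $b_\mu$ be the least integer $b\ge0$ with $|v_\mu|\le2^b\eta/\sqrt m$. Then*
$$\sum_{\mu\in\operatorname{supp}v}(1+b_\mu)^2\lesssim m+n(v,\eta).$$

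**Proof:** Let $S$ realize $n(v,\eta)$, and let it have $k_\mu$ elements in column $\mu$. By (A1) there is an $l$ with $\#P_l(\mu)>k_\mu$ and $2^{dl}\lesssim1+k_\mu$. Thus column $\mu$ of $E_{S^c}$ contains an entry $\gtrsim(1+k_\mu)^{-\sigma/d}$. All entries are nonnegative, so
$$\sum_\mu v_\mu^2(1+k_\mu)^{-2\sigma/d}\lesssim\eta^2.$$
Since $4^{b_\mu}\le1+4mv_\mu^2/\eta^2$, we obtain
$$\sum_{\mu\in\operatorname{supp}v}4^{b_\mu}(1+k_\mu)^{-2\sigma/d}\lesssim m.$$
Put $p:=2/(1+2\sigma/d)$. Distinguishing whether or not $1+k\le2^{pb}$, we find
$$(1+b)^2\lesssim2^{pb}\le(1+k)+4^b(1+k)^{-2\sigma/d}.$$
Summation over $\operatorname{supp}v$ finishes the proof. □

**Remark 3.5** The sizes of the coefficients do not determine $n(v,\eta)$. Take standard wavelets on a cube and $\beta<\sigma+d/2$, so that $s^*=\beta/d-1$. Fix $s$ with $s^*<s<\min(\sigma,\beta)/d-1/2$. Let $v$ have $m\ge4$ entries equal to $m^{-1/2}$, and let $\eta$ be small.

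The columns of $E$ are bounded in $\ell_\tau$, $1/\tau=s+1/2$, so $k$ entries approximate a column within $O(k^{-s})$. If the levels of the $m$ indices are far enough apart, the remainders are nearly orthogonal. Then $n(v,\eta)\lesssim m\eta^{-1/s}$.

Suppose instead that the indices fill a cube on one level. Half of the corresponding rows contain at most $k:=2\#S/m$ elements of $S$. If $2k+2\le m$, each of these rows has a remaining sum $\gtrsim m^{-1/2}(k+1)^{1-\beta/d}$. Hence $n(v,\eta)\gtrsim m\min\{m,\eta^{-1/s^*}\}$.

For large $m$ the two bounds differ by a power of $\eta$. A multiplication that allots entries to columns by coefficient size alone therefore cannot achieve the bound of the next section.

## 4 Fast Multiplication

The minimization (3.3) separates over the rows, but there are far too many rows to inspect. We use the fact that the columns of $\tilde E$ are step functions. After a truncation that depends on the column, the rows fall into few groups, and rows in the same group are identical.

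By (3.2) we can fix an integer $J_0$ such that $J_b:=(b+1)J_0$ satisfies
$$\|E-E^{J_b}\|\le4^{-b-1},\qquad b\ge0. \tag{4.1}$$

**APPLY** $[v,\eta]\to w$:

(i) If $v=0$, return $0$. Otherwise compute the numbers $b_\mu$ of Lemma 3.4.

(ii) For each $\mu\in\operatorname{supp}v$, split the rows within range $J_{b_\mu}$ into the intervals of §3.1. Call each nonempty interval a *piece*, with column $\mu$ and value $\tilde E_{\lambda\mu}|v_\mu|$.

(iii) Sort the endpoints of all pieces. They cut the covered rows into intervals, called *runs*, on each of which the set of covering pieces is constant. For a run, denote the values of these pieces by $p_1\ge p_2\ge\cdots$. Define its tails $t_k:=\sum_{i>k}p_i$ and its *gains* $g_k:=t_{k-1}^2-t_k^2$. Compute $t_0$ and $g_1$ for each run, and set
$$R:=\sum_{\text{runs}}(\text{length of the run})\,t_0^2,\qquad S:=\emptyset.$$

(iv) While $R>\eta^2/4$, take a run whose next gain $g_k$ is largest. Let $\mu$ be the column of its $k$-th piece. For one row $\lambda$ of the run after another, add $(\lambda,\mu)$ to $S$ and subtract $g_k$ from $R$, stopping as soon as $R\le\eta^2/4$. Then advance this run to its next gain, if there is one.

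(v) Evaluate the entries of $A$ on $S$ and return $w:=A_Sv$.

Step (iv) is the marginal allocation rule for separable convex problems [11].

**Properties 4.1** *Let $A\in\mathcal P$, let $v$ be finitely supported, and put $c_1:=1/(2C_1)$. Then*
$$\|Av-w\|\le\eta,\qquad\#\operatorname{supp}w\le\#S\le n(v,c_1\eta).$$
*With $W:=2+\#\operatorname{supp}v+n(v,c_1\eta)$, the routine needs $O(W)$ arithmetic operations and $O(W\log W)$ sorts.*

**Proof:** Let $v^{(b)}$ be the part of $v$ on which $b_\mu=b$. Then $\|v^{(b)}\|\le2^b\eta$. By (4.1), the pairs not covered by pieces contribute at most
$$\sum_{b\ge0}4^{-b-1}2^b\eta=\eta/2$$
to $\|E_{S^c}|v|\|$. At every moment, $R$ is the squared norm of the vector of row sums of $\tilde E_{\lambda\mu}|v_\mu|$ over the covered pairs outside $S$. At termination these pairs therefore contribute at most $\eta/2$ as well. This gives the error bound.

In each row, the gains $g_k=p_k(t_{k-1}+t_k)$ are nonincreasing. Step (iv) thus selects the largest gains of all rows in decreasing order. An arbitrary set $T$ with $k$ covered pairs in some row leaves at least $t_k$ in that row. So $T$ reduces the initial value of $R$ by at most the sum of the $\#T$ largest gains. Hence $S$ is a smallest set that reduces $R$ to at most $\eta^2/4$. By (3.1), a set realizing $n(v,c_1\eta)$ achieves this reduction. This proves the bound for $\#S$.

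By §3.1 and Lemma 3.4, the number of pieces is $\lesssim\sum_\mu(1+b_\mu)^2\lesssim W$. This also bounds the work in (i) and (ii), and the number of runs.

To carry out (iii), sweep through the sorted endpoints. Maintain the sum of the current values, and a search tree of the current pieces ordered by value. We use a persistent balanced tree [17], which keeps all of its earlier versions accessible and supports updates and successor queries in $O(\log W)$ sorts. Each run stores its sum and a pointer to its version of the tree. Its next gain can then be produced with $O(1)$ arithmetic operations and $O(\log W)$ sorts.

In (iv), keep the runs in a priority queue. Every extraction adds at least one element to $S$, so there are at most $\#S$ extractions. Step (v) needs $O(\#S)$ operations and a sorting by rows. □

## 5 The Adaptive Algorithm

### 5.1 Description of the algorithm

The outer loop is the perturbed Richardson iteration with coarsening of [4]. Let **RHS** $[\delta]$ return the shortest approximation of $f$ with error at most $\delta$. By (N1), this costs $O(1+N(f,\delta))$. Let **COARSE** $[z,\delta]$ do the same for a finitely supported vector $z$, by sorting.

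**SOLVE** $[\epsilon]\to v$:

(i) Set $v:=0$ and $\eta:=\|f\|/\alpha$.

(ii) If $\eta\le\epsilon$, return $v$. Otherwise set $z:=v$ and $\delta:=\alpha\eta/32$.

(iii) Repeat $\lceil3\kappa\rceil$ times:
$$z\leftarrow z+M^{-1}\bigl(\mathbf{RHS}[\delta]-\mathbf{APPLY}[z,\delta]\bigr).$$

(iv) Set $v:=\mathbf{COARSE}[z,3\eta/8]$, replace $\eta$ by $\eta/2$, and go to (ii).

### 5.2 The main result

**Theorem 5.1** *Assume* (A1), (A2) *and* (N1)–(N3). *For every $f\in\ell_2$ and $\epsilon>0$, the output of* **SOLVE** *satisfies*
$$\|u-v\|\le\epsilon,\qquad\#\operatorname{supp}v\le N(u,\epsilon/4).$$
*There are constants $C,c>0$, independent of $A$, $f$ and $\epsilon$, with the following property. If $A\in\mathcal P_0$ and*
$$Q:=2+\operatorname{cert}(A,f,c\epsilon),$$
*then* **SOLVE** *uses at most $CQ$ arithmetic operations and evaluations of entries of $A$ and $f$, and at most $CQ\log Q$ sorts.*

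**Proof:** We first show that $\|u-v\|\le\eta$ whenever (ii) is reached. This is true initially. Since $\|I-A/M\|\le1-1/\kappa$, the errors in (iii) satisfy
$$e_{i+1}\le(1-1/\kappa)e_i+\eta/(16\kappa).$$
Thus all of them are at most $\eta$, and the last is at most $\exp(-3)\eta+\eta/16\le\eta/8$. After (iv), the error is at most $\eta/2$.

Restricting $z$ to the support of a shortest $\eta/4$-approximation of $u$ changes $z$ by at most $\eta/4+\eta/8$. Hence the output of (iv) has at most $N(u,\eta/4)$ terms. Every pass has $\eta>\epsilon$, so the first assertion follows.

Now consider the cost of one pass, and put $n_\eta:=n(u,c_2\eta)$ with
$$c_2:=\min\{c_1\alpha/64,\ c_A/(2\kappa)\}.$$
Since $\eta\le\kappa\|u\|$ and $\|E|u|\|\ge c_A\|u\|$, we have $n_\eta\ge1$. By Lemma 3.2(i), the incoming vector has at most $N(u,\eta/2)\le n_\eta$ terms, and so does each output of **RHS**. Every iterate is within $\eta$ of $u$, so Lemma 3.2(ii) gives
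$$n(z,c_1\delta)\le n_\eta+C\,\#\operatorname{supp}z.$$

By Properties 4.1, a step in (iii) therefore produces a vector with at most $C(n_\eta+\#\operatorname{supp}z)$ terms, at a proportional cost. The number of steps is fixed. The whole pass, including (iv), takes $O(n_\eta)$ operations and $O(n_\eta\log(2+n_\eta))$ sorts.

The values of $\eta$ in successive passes halve and remain larger than $\epsilon$. By (3.5),
$$\sum_{\text{passes}}n_\eta\lesssim n(u,c_2\epsilon).$$
For $A\in\mathcal P_0$, (3.4) bounds the right side by $2\operatorname{cert}(A,f,c\epsilon)$ with $c:=c_2/(2\kappa M)$. □

**Corollary 5.2** *Under the assumptions of Theorem 5.1, let $A\in\mathcal P_0$ and $f\in\ell_2$. If some reliable algorithm reads at most $W(\epsilon)$ entries of $A$ on this problem for accuracy $\epsilon$, then* **SOLVE** *needs $O(1+W(c\epsilon))$ arithmetic operations.*

Taking the algorithm of [3] as the competitor, one recovers its bound $O(\epsilon^{-1/s})$ for $s<s^*$. For arbitrary solutions, Proposition 3.1 and the proof above show that the deterministic complexity of the individual problem is given by $n(u,\cdot)$, up to constant factors in its value and its argument.

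## 6 General Measurements

### 6.1 Setting and result

Let $H$ be a real Hilbert space. A problem is a pair $y=(A,f)$ of a bounded operator and a vector. Fix a pair $y_0$, a bounded convex set $\mathcal K=-\mathcal K$ of pairs, and $\alpha>0$. Let $\|A\|\le M$ and $\|f\|\le F$ on $y_0+\mathcal K$, and put $\kappa:=M/\alpha$. By symmetry, $\|\Delta\|\le M$ for $(\Delta,g)\in\mathcal K$. In this section,
$$\begin{aligned}\mathcal P&:=\{y\in y_0+\mathcal K:\ \langle Av,v\rangle\ge\alpha\|v\|^2\text{ for all }v\},\\ \mathcal P_0&:=\{y\in y_0+\tfrac12\mathcal K:\ \langle Av,v\rangle\ge2\alpha\|v\|^2\text{ for all }v\}.\end{aligned}$$
The operators need not be symmetric.

We are given a family of linear maps on the span of $y_0$ and $\mathcal K$, called *measurements*. Each has a positive integer cost, and costs are additive. Let $\operatorname{cert}(y,\epsilon)$ be the least cost of a finite set of measurements such that all problems in $\mathcal P$ that agree with $y$ on it have their solutions in one ball of radius $\epsilon$. It is infinite if there is no such set. One example is a diffusion equation whose coefficient and source lie in Hölder balls and are observed through point values.

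We say that the measurements *split* if, for all finite sets $S$ and $T$, each element of $\mathcal K$ annihilated by $S\cap T$ is a sum of two elements of $\mathcal K$, one annihilated by $S$ and one by $T$. This holds for entrywise measurements under arbitrary entrywise bounds, since one can separate the entries outside $S$ from those inside.

**Theorem 6.1** *There is a deterministic adaptive strategy whose output, on every $y\in\mathcal P$ for which it stops, is within $\epsilon$ of the solution. For $y\in\mathcal P_0$ with $\operatorname{cert}(y,c\epsilon)<\infty$ it stops, and its measurements cost at most*
$$C\sum_{k\ge0}\operatorname{cert}(y,c2^k\epsilon). \tag{6.1}$$
*If the measurements split, they cost at most $C\operatorname{cert}(y,c\epsilon)$. The constants $C$ and $c$ depend only on $\kappa$.*

The terms of (6.1) vanish once $c2^k\epsilon\ge F/\alpha$, so the loss is at most logarithmic.

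### 6.2 Coarsening with respect to information

For a finite set $S$ of measurements, put
$$\rho(S,z):=\sup\{\|\Delta z-g\|:\ (\Delta,g)\in\mathcal K\text{ is annihilated by }S\}.$$
This function is convex and $M$-Lipschitz in $z$, and nonincreasing in $S$. It does not depend on the measured values. We need two further facts.

First, once $S$ has been measured, any consistent pair $(\tilde A,\tilde f)\in y_0+\mathcal K$ gives a residual $r:=\tilde f-\tilde Az$ with
$$\|r-(f-Az)\|\le2\rho(S,z). \tag{6.2}$$

Second, if $S$ is an $\epsilon$-certificate for $y\in\mathcal P_0$, then
$$\rho(S,u)\le2\kappa M\epsilon. \tag{6.3}$$
Indeed, let $(\Delta,g)\in\mathcal K$ be annihilated by $S$. Since $\kappa\ge2$, the pair $y+(\Delta,g)/\kappa$ lies in $\mathcal P$. Its solution $u'$ is within $2\epsilon$ of $u$, and $(A+\Delta/\kappa)(u-u')=(\Delta u-g)/\kappa$.

An iterate close to $u$ may be much more expensive to certify than $u$. We therefore move it to a cheaper point, at an arbitrarily small loss of accuracy. For hard thresholding with a relaxed sparsity level, a related effect is used in [15]. Fix $\gamma:=1/(64\kappa^3)$.

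**SIMPLIFY** $[v,S,\nu,\eta,\delta]\to(T,z)$: Among all pairs with $\rho(S\cup T,z)\le\delta$, choose one for which
$$\|v-z\|^2+\gamma^2\eta^2\operatorname{cost}(T)/\nu$$
is within $\gamma^2\eta^2$ of its infimum. No measurement is made.

**Lemma 6.2** *Suppose that $\|u-v\|\le\eta$, and that $\rho(S\cup T^*,u)\le\delta$ for some $T^*$ of cost at most $\nu$. Then*
$$\operatorname{cost}(T)\le(\gamma^{-2}+2)\nu,\qquad\|u-z\|\le\|u-v\|+\sqrt2\,\gamma\eta.$$

**Proof:** Comparison with $(T^*,u)$ gives the first bound. The set $\{w:\rho(S\cup T\cup T^*,w)\le\delta\}$ is closed and convex, and it contains both $z$ and $u$. Let $z'$ be the projection of $v$ onto it. Then
$$\|z'-u\|\le\|v-u\|,\qquad\|z-z'\|^2\le\|v-z\|^2-\|v-z'\|^2.$$
Comparison with $(T\cup T^*,z')$ bounds the last difference by $2\gamma^2\eta^2$. □

### 6.3 Proof of Theorem 6.1

Let $K\ge0$ be the least integer with $2^K\epsilon\ge F/\alpha$. Put
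$$\eta_k:=2^{K-k}\epsilon,\qquad\delta_k:=\gamma\alpha\eta_k/4,\qquad\omega:=\alpha/M^2,\qquad L:=\lceil2\kappa^2\ln(16\kappa)\rceil.$$
Start with $v_0=0$. Let $S$ denote all measurements made so far, and $S_k$ its value when $v_k$ has been found. The output is $v_K$.

Stage $k$, for $0\le k<K$, makes trials with budgets $\nu=\gamma^2/4,\ \gamma^2/2,\ \gamma^2,\dots$ until one succeeds. A trial starts from $v=v_k$ and repeats the following steps at most $L+1$ times.

(i) Compute $(T,z)=\mathbf{SIMPLIFY}[v,S,\nu,\eta_k,\delta_k]$. Abandon the trial if there is no admissible pair or if $\operatorname{cost}(T)>(\gamma^{-2}+2)\nu$.

(ii) Measure $T$, and form the residual $r$ of $z$ as in (6.2).

(iii) If $\|r\|+2\delta_k\le\alpha\eta_k/2$, the trial succeeds with $v_{k+1}:=z$. Otherwise set $v:=z+\omega r$.

By (6.2), success implies $\|u-v_{k+1}\|\le\eta_{k+1}$. This proves the error bound.

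To estimate the cost, let
$$m_k:=\min\{\operatorname{cost}(T):\ \rho(S_k\cup T,u)\le\delta_k\}.$$
We claim that a trial with $\nu\ge m_k$ succeeds. We have $\|I-\omega A\|\le q:=1-1/(2\kappa^2)$. As long as the error $e_i$ of $v$ is at most $\eta_k$, Lemma 6.2 shows that the trial is not abandoned, and that
$$e_{i+1}\le q(e_i+\sqrt2\gamma\eta_k)+2\omega\delta_k\le qe_i+2\gamma\eta_k.$$
Since $2\gamma/(1-q)=1/(16\kappa)$, all errors remain at most $\eta_k$, and $e_L\le\eta_k/(8\kappa)$. The last $z$ is therefore within $\eta_k/(4\kappa)$ of $u$. It passes the test, because $\alpha\eta_k/4+4\delta_k\le\alpha\eta_k/2$.

If $m_k=0$, the first trial succeeds. It costs nothing, because its cost limit in (i) is below one. Otherwise the budgets used have sum at most $4m_k$. Hence the total cost is at most $C\sum_km_k$.

Take $c:=\gamma/(16\kappa^2)$. By (6.3), every $c\eta_k$-certificate $S^*$ satisfies $\rho(S^*,u)\le\delta_k/2$. Thus $m_k\le\operatorname{cert}(y,c\eta_k)$, which proves termination and (6.1).

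Finally, suppose that the measurements split. Then
$$\rho(S\cap T,u)\le\rho(S,u)+\rho(T,u).$$
Let $S^*$ be a cheapest $c\epsilon$-certificate. After a successful stage,
$$\rho(S_{k+1},u)\le\delta_k+M\eta_{k+1}\le2M\eta_{k+1}.$$
Let $p$ be the least integer with $2^p\ge16\kappa/\gamma$. For $k+p\le K$, both $\rho(S_{k+p},u)$ and $\rho(S^*,u)$ are at most $\delta_k/2$. Therefore
$$m_k\le\operatorname{cost}\bigl((S_{k+p}\cap S^*)\setminus S_k\bigr).$$
Each element of $S^*$ occurs in at most $p$ of these sets. For the remaining stages, of which there are fewer than $p$, use $m_k\le\operatorname{cost}(S^*)$. It follows that $\sum_km_k\le2p\operatorname{cert}(y,c\epsilon)$. □

### 6.4 Sharpness

**Remark 6.3** The sum in (6.1) cannot be replaced by one term in general. Take $H=\ell_2$, $y_0=(I,f)$ with $\|f\|=1$, $\mathcal K=\{(\Delta,0):\|\Delta\|\le1/2\}$ and $\alpha=3/8$. Allow all products $Ax$ at unit cost. The single product $Au$ is a certificate for every accuracy.

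We use the resisting oracle argument of [16]. The queries $x_1,x_2,\dots$ may be assumed orthonormal. Answer $Ax_j=x_j-w_j/4$, where $w_j$ is a unit vector orthogonal to $f$, to $x_1,\dots,x_j$ and to $w_1,\dots,w_{j-1}$. After $m$ queries, let $A$ be the identity on their orthogonal complement. This problem lies in $\mathcal P_0$.

Let $z=\sum_{j\le m}\zeta_jx_j$ and $e:=\|Az-f\|$. Testing the residual with $w_j$ gives $|\zeta_j|\le4e+4\sum_{i>j}|\zeta_i|$. Hence $\|z\|\le(5^m-1)e$, and $\|f\|=1$ forces $e\gtrsim5^{-m}$. Consequently,
$$\rho(S,u)=\tfrac12\operatorname{dist}(u,\operatorname{span}\{x_j\})\gtrsim5^{-m}.$$
By (6.3), every reliable deterministic strategy needs $\log_5(1/\epsilon)-O(1)$ products on some problem in $\mathcal P_0$.

**Remark 6.4** Coercivity cannot be replaced by uniform invertibility in Theorem 6.1. With the answers $Ax_j=w_j$, every unit vector orthogonal to $x_1,\dots,x_m$ solves $Au=f$ for some orthogonal operator consistent with these answers. Thus, for $\epsilon<1$, no bounded number of products suffices on a class containing the orthogonal operators, although one product is still a certificate.
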